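# Pac-learning Recursive Logic Programs: Short Proofs of the Negative Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (1995b) showed that three classes of recursive function-free programs are cryptographically hard to learn: sets of constant-depth determinate linear recursive clauses, single constant-depth determinate clauses with many recursive calls, and single linear recursive clauses of constant locality. He also showed that two classes of two-clause programs are as hard to learn as DNF. We give short proofs of all five results. In each reduction the example lists every move that any target could make, so the program only has to name the moves that are allowed. The background database is always one fact, and two of the results are obtained with smaller arity, depth or locality. The same argument shows that two determinate linear recursive clauses are already cryptographically hard to learn.

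## 1. Introduction

A recurring goal of inductive logic programming is to recover a recursive program from randomly drawn examples. Valiant's (1984) model of pac-learning lets one ask for which programs this can be done efficiently. Cohen (1995a) gave an efficient learner for one constant-depth determinate clause with a constant number of closed recursive calls. The main result of his second paper (Cohen, 1995b, Theorems 2–6) is that five small extensions of this class are hard to learn.

We reprove that result in full. The original proofs write a logic program that interprets a machine or a formula, and each syntactic restriction calls for a different interpreter. We leave the interpreting to the instance mapping, which is subject to no syntactic restriction. Given an input, it writes down the moves that *every possible* instruction could make on that input. A machine is then just a set of instructions, and a program can store a set in its choice of clauses, of recursive calls, or of tests. These three options give the three cryptographic results, and the third also gives both DNF results.

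Section 2 fixes the definitions. Section 3 proves the cryptographic results, and Section 4 proves the DNF results together with their converse. We then discuss earlier work and compare the statements obtained. The reductions are self-contained. As in the original paper, a theorem of Kearns and Valiant supplies their cryptographic meaning.

## 2. Background

The definitions in Sections 2.1–2.3 are those of Cohen (1995b).

### 2.1 Logic Programs

Clauses are function-free, their arguments are variables, and their bodies are ordered. A *database* $DB$ is a set of ground facts. An *extended instance* $(f,D)$ consists of a ground fact $f$ and a set $D$ of ground facts, called its *description*. A program $P$ *covers* $(f,D)$ if $DB\wedge D\wedge P\vdash f$.

A variable of a body literal is an *input* if it occurs earlier in the clause, and an *output* otherwise. Head variables have *depth* 0. An output has depth one more than the deepest input of its literal, or depth 1 if there is no input. A body literal is *recursive* if it has the predicate of the head, and a clause with at most one such literal is *linear*. All recursion below is *closed*, meaning that recursive literals have no outputs.

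Link two non-head variables if they share a literal. A *locale* is the set of literals that meet one connected component of such variables. The *locality* of a clause is the greatest size of a locale.

The *mode* of a literal gives its predicate and marks each argument as an input ($+$) or an output ($-$). A *declaration* $(p,a',R)$ specifies the head predicate, its arity, and the set $R$ of modes allowed in the body. Facts are drawn from a fixed universe $\mathcal F$, and a mode is *determinate* if its inputs determine its outputs throughout $\mathcal F$. We write $a$-$\mathcal{DB}$ and $a$-$\mathcal{DEC}$ for the databases and declarations whose facts and modes have arity at most $a$. The set $a$-$\mathcal{D}et\mathcal{DEC}$ consists of those declarations in $a$-$\mathcal{DEC}$ whose modes are all determinate. Sizes are measured by counting facts, modes or literals.

We study five classes of programs.

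- $d$-DepthLinRecProg: any number of linear recursive clauses of depth at most $d$.
- $d$-DepthRec: one clause of depth at most $d$, with any number of recursive literals.
- $k$-LocalLinRec: one linear recursive clause of locality at most $k$.
- $d$-Depth-2-Clause: one linear recursive clause and one nonrecursive clause, of depth at most $d$.
- $d$-Depth-2-Clause$'$: two linear recursive clauses of depth at most $d$.

For such a class, $\mathrm{Lang}[DB,Dec]$ denotes the programs that obey $Dec$, interpreted over $DB$. Letting $DB$ and $Dec$ range over given sets yields a *family* of languages.

### 2.2 The Learning Model

A language is *polynomially predictable* if some algorithm does the following for every target and every distribution on instances. From random labeled examples it produces, with probability at least $1-\delta$, a polynomial-time evaluable hypothesis with error at most $\epsilon$. Its time and sample size must be polynomial in $1/\epsilon$, $1/\delta$ and the size bounds on the target and the instances. A family is *uniformly* polynomially predictable if one such algorithm, given $DB$ and $Dec$ as further inputs, serves all its members. Hardness of prediction implies hardness of pac-learning, and it is inherited by larger classes.

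### 2.3 Reductions

Following Pitt and Warmuth (1990), we write $\mathrm{Lang}_1\trianglelefteq\mathrm{Lang}_2$ if there are a polynomial-time *instance mapping* $f_i$ and a polynomial-size *concept mapping* $f_c$ with
$$x\in C\iff f_i(x)\in f_c(C).$$
A predictor for $\mathrm{Lang}_2$ then gives one for $\mathrm{Lang}_1$, by passing every instance through $f_i$.

We reduce from three languages.

- $\mathrm{DLog}[n,s]$: deterministic Turing machines with at most $s$ states and $\lceil\log_2 n\rceil$ work cells, on inputs of length at most $n$.
- $\mathrm{DFA}[s]$: deterministic finite automata with $s$ states over a fixed alphabet, on inputs of any length.
- $\mathrm{DNF}[n,r]$: formulas in disjunctive normal form with $r$ terms over $n$ variables.

Polynomial bounds may depend on these parameters. All our declarations and instance mappings are computable uniformly in them.

**Theorem 1 (Kearns & Valiant, 1994)** *If deterministic finite automata are polynomially predictable, then there are probabilistic polynomial-time algorithms for inverting RSA, recognizing quadratic residues and factoring Blum integers.*

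We call a family *cryptographically hard* if its uniform polynomial predictability would have these consequences. A reduction from DFA establishes this. So does a reduction from DLog, since an automaton is a Turing machine that ignores its work tape.

### 2.4 Programs That Follow Paths

Every hardness proof below uses the database
$$DB_0=\{p(\mathit{yes})\}.$$
The declaration is $(p,1,R)$, where $R$ consists of $p(+)$ and the modes listed in the proof. No description contains a fact about $p$.

We take $\mathcal F$ to be the set of all facts used, giving each reduction and each choice of parameters its own auxiliary predicates. Except in Theorem 3, every constant other than $\mathit{yes}$ in the image of an input $x$ is tacitly tagged with $x$. The constant $\mathit{yes}$ is never the first argument of a binary fact. Thus a mode $q(+,-)$ is determinate as soon as $q$ is a partial function within each description.

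Given $P$ and $D$, take the ground instances of clauses of $P$ whose nonrecursive body literals all lie in $D$, and erase those literals. Call the resulting rules the *residue*. These are the only ground instances that a proof can use, so $P$ covers $(p(u),D)$ exactly when $p(u)$ follows from the residue and $p(\mathit{yes})$.

**Lemma 2** *Suppose the residue consists of the rules $p(u)\leftarrow p(v)$ for the edges $u\to v$ of a directed graph, each possibly with extra conjuncts $p(\mathit{yes})$. Then $P$ covers $(p(u),D)$ iff the graph has a path from $u$ to $\mathit{yes}$.*

**Proof:** The extra conjuncts are true. Hence the constants $u$ with $p(u)$ provable form the least set that contains $\mathit{yes}$ and is closed under taking predecessors. ∎

## 3. Cryptographic Hardness of Recursive Programs

One graph serves for the whole section. Consider deterministic machines with $s$ states, a read-only input tape with end markers, and $w$ binary work cells. For DLog we take $w=\lceil\log_2 n\rceil$, and for DFA we take $w=1$. A head told to leave its tape stays in place. At the cost of $O(1)$ extra states, we may assume that the start state and the unique accepting state are distinct and have fixed names, and that the transition table is total on the nonaccepting states. A machine rejects by never reaching the accepting state.

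An *instruction* is a possible line of a transition table. Its left side is a nonaccepting state and two scanned symbols. Its right side is a new state, a symbol to write and two head movements. Let $E$ be the set of all $O(s^2)$ instructions. A machine is a set $M\subseteq E$ with exactly one instruction for each left side.

A *configuration* consists of a state, the work tape contents and the two head positions. Call the initial configuration $\mathit{start}$, and merge all accepting configurations into one, called $\mathit{yes}$. The *move graph* $G_x$ of an input $x$ has the configurations as vertices. It has an edge $u\xrightarrow{e}v$ whenever, with $x$ on the input tape, the instruction $e\in E$ applies at $u$ and leads to $v$.

This graph does not depend on $M$, and it can be built in time polynomial in $s$, $2^w$ and $|x|$. Call an edge an *$M$-edge* if its label is in $M$. By construction:

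- **(G1)** At most one edge with a given label leaves any vertex, and no edge leaves $\mathit{yes}$.
- **(G2)** Exactly one $M$-edge leaves each vertex other than $\mathit{yes}$.
- **(G3)** $M$ accepts $x$ iff there is a path of $M$-edges from $\mathit{start}$ to $\mathit{yes}$.

In this section $f_i(x)$ is always $(p(\mathit{start}),D)$, where $D$ describes $G_x$.

### 3.1 Programs With Many Linear Recursive Clauses

We first store $M$ as a set of clauses.

**Theorem 3** *For all $n$ and $s$ there is a polynomial-size $Dec\in 1$-$\mathcal{D}et\mathcal{DEC}$ with*
$$\mathrm{DLog}[n,s]\trianglelefteq 1\text{-DepthLinRecProg}[DB_0,Dec].$$
*Thus $d$-DepthLinRecProg$[a$-$\mathcal{DB},a$-$\mathcal{D}et\mathcal{DEC}]$ is cryptographically hard for all $d\ge1$ and $a\ge1$.*

**Proof:** Let $V$ be the polynomial-size set of configurations for inputs of length at most $n$. Declare the modes $\mathit{from}_t(+)$ and $\mathit{to}_t(-)$ for every $t\in V\times E\times V$. For each edge $t=(u,e,v)$ of $G_x$, put $\mathit{from}_t(u)$ and $\mathit{to}_t(v)$ in $D$. The predicate $\mathit{to}_t$ never holds of anything but the last entry of $t$, so the modes are determinate. Let $f_c(M)$ consist of the clauses
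$$p(X)\leftarrow \mathit{from}_t(X)\wedge \mathit{to}_t(Y)\wedge p(Y)\qquad(t\in V\times M\times V).$$
The residue consists of the rules $p(u)\leftarrow p(v)$ for the $M$-edges $u\to v$. Lemma 2 and (G3) finish the proof. ∎

### 3.2 One Clause With Many Recursive Calls

Next we store $M$ as a set of recursive calls.

**Theorem 4** *For all $n$ and $s$ there is a $Dec\in 2$-$\mathcal{D}et\mathcal{DEC}$ of size $O(s^2)$ with*
$$\mathrm{DLog}[n,s]\trianglelefteq 1\text{-DepthRec}[DB_0,Dec].$$
*Thus $d$-DepthRec$[a$-$\mathcal{DB},a$-$\mathcal{D}et\mathcal{DEC}]$ is cryptographically hard for all $d\ge1$ and $a\ge2$.*

**Proof:** Declare $\mathit{next}_e(+,-)$ for $e\in E$. For each $u\ne \mathit{yes}$ and $e\in E$, put $\mathit{next}_e(u,v)$ in $D$ if $G_x$ has an edge $u\xrightarrow{e}v$, and put $\mathit{next}_e(u,\mathit{yes})$ in $D$ if no edge labeled $e$ leaves $u$. The modes are determinate by (G1). Let $f_c(M)$ be
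$$p(X)\leftarrow\bigwedge_{e\in M}\big(\mathit{next}_e(X,Y_e)\wedge p(Y_e)\big).$$
The residue has one rule for each $u\neq\mathit{yes}$. By (G2), one $Y_e$ in that rule is bound to the end of the $M$-edge leaving $u$, and all the others are bound to $\mathit{yes}$. Lemma 2 and (G3) finish the proof. ∎

### 3.3 One Local Clause, or Two Determinate Clauses

Finally we store a set as a conjunction of tests. We state this step for arbitrary graphs so that it can be reused for DNF.

Let $K$ be a finite set of *colors*. A *colored graph* is a directed graph with vertices $\mathit{start}$ and $\mathit{yes}$ in which each vertex carries a set of colors. We require that $\mathit{yes}$ have no colors and no outgoing edges. Given $B\subseteq K$, a vertex is *blocked* if it has a color in $B$.

We record the colors by a fact $\mathit{lacks}_k(u)$ for each vertex $u$ and each $k\in K$ that $u$ does not carry. The conjunction
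$$\mathrm{OPEN}_B(X)\equiv\bigwedge_{k\in B}\mathit{lacks}_k(X)$$
then holds of a vertex exactly when it is not blocked. Let $L_B$ be the clause
$$p(X)\leftarrow \mathrm{OPEN}_B(X)\wedge \mathit{edge}(X,Y)\wedge p(Y),$$
and let $T_B$ be the program
$$\begin{aligned}
p(X)&\leftarrow \mathrm{OPEN}_B(X)\wedge \mathit{left}(X,Y)\wedge p(Y),\\
p(X)&\leftarrow \mathrm{OPEN}_B(X)\wedge \mathit{right}(X,Y)\wedge p(Y).
\end{aligned}$$
These clauses are linear, closed and of depth 1. Their only non-head variable is $Y$, which occurs in two literals, so they have locality 2. For $L_B$ we declare $\mathit{edge}(+,-)$, and for $T_B$ we declare $\mathit{left}(+,-)$ and $\mathit{right}(+,-)$. Both declarations also contain $\mathit{lacks}_k(+)$ for all $k\in K$.

**Lemma 5** *From $K$ and a colored graph $H$ one can compute in polynomial time a description $D(H)$, in which $\mathit{left}$ and $\mathit{right}$ are partial functions, such that the following are equivalent for every $B\subseteq K$:*

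1. *$H$ has a path from $\mathit{start}$ to $\mathit{yes}$ with no blocked vertex;*
2. *$L_B$ covers $(p(\mathit{start}),D(H))$;*
3. *$T_B$ covers $(p(\mathit{start}),D(H))$.*

**Proof:** Wherever a vertex has more than two outgoing edges, replace them by a balanced binary tree leading to the same successors through new uncolored vertices. This does not affect (1). Let $D(H)$ contain the $\mathit{lacks}$ facts of the resulting graph and a fact $\mathit{edge}(u,v)$ for each of its edges. Also record the first edge leaving each vertex by $\mathit{left}$ and the second by $\mathit{right}$, where these edges exist.

Both programs now have the same residue, namely the rules $p(u)\leftarrow p(v)$ for the edges $u\to v$ with $u$ not blocked. Apply Lemma 2. ∎

**Theorem 6** *For every $s$ there are $Dec\in2$-$\mathcal{DEC}$ and $Dec'\in2$-$\mathcal{D}et\mathcal{DEC}$, of size $O(s^2)$, with*
$$\mathrm{DFA}[s]\trianglelefteq 2\text{-LocalLinRec}[DB_0,Dec]\quad\text{and}\quad \mathrm{DFA}[s]\trianglelefteq 1\text{-Depth-2-Clause}'[DB_0,Dec'].$$
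*The same holds with $\mathrm{DLog}[n,s]$ in place of $\mathrm{DFA}[s]$. Thus $k$-LocalLinRec$[a$-$\mathcal{DB},a$-$\mathcal{DEC}]$ and $d$-Depth-2-Clause$'[a$-$\mathcal{DB},a$-$\mathcal{D}et\mathcal{DEC}]$ are cryptographically hard for all $k\ge2$, $d\ge1$ and $a\ge2$.*

**Proof:** Let $K=E$. Form $H$ by subdividing each edge of $G_x$ with a new vertex whose only color is the label of that edge, leaving the old vertices uncolored. For $B=E\setminus M$, the paths from $\mathit{start}$ to $\mathit{yes}$ with no blocked vertex correspond to the paths of $M$-edges. By (G3) and Lemma 5, we may take $f_i(x)=(p(\mathit{start}),D(H))$, with $f_c(M)=L_B$ in the first reduction and $f_c(M)=T_B$ in the second. ∎

## 4. DNF-Hardness of Two-Clause Programs

Let $\phi\in\mathrm{DNF}[n,r]$. We use as colors the $2nr$ pairs $(i,\ell)$, where $1\le i\le r$ and $\ell$ is a boolean literal. Given an assignment $x$, create vertices $t_1,\dots,t_r$, and give $t_i$ the color $(i,\ell)$ for every $\ell$ that is false under $x$. This does not depend on $\phi$. Put
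$$B=\{(i,\ell):\ell\text{ occurs in the $i$-th term of }\phi\}.$$
Then $t_i$ is blocked iff the $i$-th term contains a false literal. Therefore
$$x\text{ satisfies }\phi\iff\text{some }t_i\text{ is not blocked}.\tag{$*$}$$

### 4.1 One Recursive Clause and One Base Clause

**Theorem 7** *For all $n$ and $r$ there is a $Dec\in2$-$\mathcal{D}et\mathcal{DEC}$ of size $O(nr)$ with*
$$\mathrm{DNF}[n,r]\trianglelefteq 1\text{-Depth-2-Clause}[DB_0,Dec].$$
*Thus, for $d\ge1$ and $a\ge2$, a uniform polynomial predictor for $d$-Depth-2-Clause$[a$-$\mathcal{DB},a$-$\mathcal{D}et\mathcal{DEC}]$ would yield one for DNF.*

**Proof:** Declare $\mathit{succ}(+,-)$ and the modes $\mathit{lacks}_k(+)$. Let $f_i(x)=(p(t_1),D)$, where $D$ contains the $\mathit{lacks}$ facts of $t_1,\dots,t_r$ and the facts $\mathit{succ}(t_j,t_{j+1})$ for $j<r$. Let $f_c(\phi)$ be
$$p(X)\leftarrow \mathit{succ}(X,Y)\wedge p(Y),\qquad p(X)\leftarrow\mathrm{OPEN}_B(X).$$
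A proof of $p(t_1)$ walks along the list by the first clause and stops, by the second, at a vertex that is not blocked. By $(*)$, such a proof exists iff $x$ satisfies $\phi$. ∎

### 4.2 Two Recursive Clauses

**Theorem 8** *Theorem 7 also holds with Depth-2-Clause$'$ in place of Depth-2-Clause. On the instances produced by the reduction, all proofs have depth logarithmic in the size of the instance.*

**Proof:** Let $H$ have the edges $\mathit{start}\to t_i\to\mathit{yes}$ for $1\le i\le r$, with $\mathit{start}$ uncolored. By $(*)$ and Lemma 5, we may take $f_i(x)=(p(\mathit{start}),D(H))$ and $f_c(\phi)=T_B$. The description has at least $r$ facts, and every path in it has length at most $\lceil\log_2 r\rceil+2$. ∎

This completes the proof of the five hardness results.

### 4.3 Matching Upper Bounds

Cohen (1995b, Theorem 7) complements these results with reductions to DNF. Nothing above depends on them, but we include a direct version of his argument so that the equivalence with DNF is also proved here.

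**Theorem 9** *Fix constants $a,a',c,d$. Let $DB\in a$-$\mathcal{DB}$ and $Dec=(p,a',R)\in a$-$\mathcal{D}et\mathcal{DEC}$. Consider instances $(p(\bar u),D)$ of size at most $n$, and put $N=n+|DB|+|R|$. Then*
$$d\text{-Depth-2-Clause}[DB,Dec]\trianglelefteq\mathrm{DNF}[\mathrm{poly}(N),\mathrm{poly}(N)].$$
*The same holds for the programs in $d$-Depth-2-Clause$'[DB,Dec]$ whose proofs on these instances have depth at most $c\log n$.*

**Proof:** By determinacy, each output position of a mode is a partial function of the input positions, evaluated by lookup in $DB\cup D$. An *expression* is formed by nesting these functions at most $d$ deep over the head positions $X_1,\dots,X_{a'}$. A *test* is either an equation $X_i=X_j$, or an atom whose predicate is $p$ or occurs in $R$ and whose arguments are expressions. Such an atom holds at a tuple if its arguments are defined there and the resulting fact lies in $DB\cup D$. There are polynomially many expressions and tests.

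In a clause, replace each variable by the expression that computes it at its first occurrence. The nonrecursive literals, together with equations for repeated head variables, become a set $S$ of tests. The recursive literal, being closed, becomes a tuple $\rho$ of expressions. Since all bindings are forced, the clause applies to a goal $p(\bar v)$ iff every test in $S$ holds at $\bar v$, and the subgoal is then $p(\rho(\bar v))$.

Let $(S_1,\rho_1)$ and $(S_2,\rho_2)$ describe the recursive clauses, taking them equal if there is only one. For a word $z$ over $\{1,2\}$ and a test $\tau$, introduce a boolean variable $[\rho_1,\rho_2,z,\tau]$. It is true iff applying the $\rho$'s to $\bar u$ in the order $z$ gives a defined tuple at which $\tau$ holds.

A proof applies recursive clauses in some order $z=z_1\cdots z_h$ and then passes a final set $S$ of tests. This set is either that of the base clause, if there is one, or $\{p(X_1,\dots,X_{a'})\}$, which looks up the goal. Hence the program covers the instance iff
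$$\bigvee_{z,S}\Big(\bigwedge_{j=1}^{h}\ \bigwedge_{\tau\in S_{z_j}}[\rho_1,\rho_2,z_1\cdots z_{j-1},\tau]\ \wedge\ \bigwedge_{\tau\in S}[\rho_1,\rho_2,z,\tau]\Big).$$

With one recursive clause we need only the words $1^h$ with $h\le(a'+aN)^{a'}$, because a shortest proof never repeats a goal. With two we need only the words of length at most $c\log n$. In both cases the formula has polynomial size. The instance mapping evaluates the variables for these words, all tests and all pairs $\rho_1,\rho_2$. It therefore runs in polynomial time and does not depend on the program. ∎

## 5. Related Work

The closest work is that of Cohen (1995b), which builds on Cohen (1993), and we keep several of its devices. Using one clause per move is his idea, and Theorem 3 is essentially his argument. Sending idle recursive calls to a base fact comes from his Theorem 3. Conjunctions of tests that each fail only in a designated case appear in his Theorems 4 and 5. Searching the terms of a formula along a list or a binary tree comes from his Theorems 5 and 6. Theorem 9 follows his unrolling argument, which rests on the propositional encoding of Džeroski, Muggleton and Russell (1992).

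The simplification comes from placing the move graph in the example and from Lemma 5. The original clause with many calls computes each move by a three-stage gadget, repeated for every input position, bit and configuration. Here a move is one lookup. The original local clause requires an automaton enlarged by four states and three letters, ternary transition predicates, and an invariant for a four-place head. Here it is the usual reachability clause with a guard, and the same lemma handles two recursive clauses. The price is that our descriptions have polynomial rather than linear size, which the model allows.

Shifting work into the examples has precedents. Kearns and Valiant (1994) put precomputed values there. Cohen (1998) studies a "dual" problem whose examples are automata and whose concepts are strings, and applies it to nonrecursive determinate clauses. Cohen and Page (1995) survey the area and its techniques. Later hardness results for nonrecursive clauses include those of Hirata (2005) and ten Cate, Funk, Jung and Lutz (2022). We know of no earlier simplification of the recursive results.

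DNF is now known to be hard to predict under assumptions on refuting random $K$-SAT (Daniely & Shalev-Shwartz, 2016), local pseudorandom generators (Daniely & Vardi, 2021), or subexponential hardness of learning with errors (Vardi, 2026). Theorems 7 and 8 transfer these results to two-clause programs. They do not replace Section 3, which reduces from automata and log-space machines and so retains the original assumptions.

## 6. Summary

Table 1 matches each original theorem with its counterpart. The bounds on depth, locality and arity are upper bounds, so each result on the right implies the one beside it.

| Program class | Cohen (1995b) | This paper |
|---|---|---|
| Many linear clauses | Thm. 2: from DLog; depth 1, arity 1 | Thm. 3: the same |
| One clause, many calls | Thm. 3: from DLog; depth 3, arity 3 | Thm. 4: depth 1, arity 2 |
| One local linear clause | Thm. 4: from DFA; locality 3, arity 3 | Thm. 6: locality 2, arity 2 |
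| Linear clause and base clause | Thm. 5: from DNF; depth 1, arity 2 | Thm. 7: the same |
| Two linear clauses | Thm. 6: from DNF; depth 1, arity 2 | Thm. 8: the same; Thm. 6: also from DFA and DLog |

Table 1: The five hardness results. All reductions in the last column use the one-fact database $DB_0$.

The last row bears on one further statement in the original paper. Its Corollary 10 lists two linear recursive clauses as prediction-equivalent to DNF without a bound on proof depth, although the upper bound behind it assumes logarithmic depth. By Theorem 6 above, the unrestricted equivalence would make DNF as hard to predict as finite automata. That upper bound does not establish this, so the corollary should be read with the depth restriction.

## 7. Conclusions

The negative results for recursive logic programs follow from one observation: when an example contains the graph of all possible moves, a program need only select a set of moves and follow a path. This gives short proofs of all five results, with a single fact of background knowledge and predicates of arity at most two. It also locates the boundary more sharply. One closed linear recursive determinate clause of constant depth is efficiently learnable (Cohen, 1995a), while two such clauses are cryptographically hard to predict.
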